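# The Cost of an Unknown Diagonal Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-coordinate step sizes can greatly reduce the condition number of a convex problem, but the best ones are rarely known in advance. If they are known, Nesterov's method needs $O(\sqrt{\kappa_*}\log(1/\epsilon))$ gradients, where $\kappa_*$ is the condition number after optimal diagonal scaling. We determine the complexity when they are unknown, up to logarithmic factors. For smooth strongly convex functions it is $\widetilde\Theta(\kappa_*)$: the unaccelerated rate is attainable without polynomial dependence on the dimension, and no randomized method attains the accelerated rate. For quadratics it is $\widetilde\Theta(\sqrt{\kappa_*})$, and a nearly optimal scaling can be computed at that cost. Even on quadratics, deterministic methods that treat coordinates symmetrically, including AdaGrad and Adam, need $\Omega(\kappa_*\log(1/\epsilon))$ gradients. The lower bounds adapt the observation that splitting a parameter into copies acts as diagonal preconditioning.

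## 1 Introduction

Diagonal preconditioning is among the cheapest ways to speed up an iterative method. One line of work tries to learn the scaling during optimization. Multidimensional backtracking uses $O(\sqrt d\,\kappa_*\log(1/\epsilon))$ steps and $\widetilde O(d)$ backtracks in dimension $d$ (Kunstner et al., 2023). Online scaling reaches $O(\kappa_*\log(1/\epsilon))$ asymptotically, after an initial phase whose bound depends polynomially on the unscaled condition number (Gao et al., 2025). Neither reaches the rate $\sqrt{\kappa_*}$ available when the scaling is known.

A second line of work computes the scaling of a matrix directly. Jambulapati et al. (2020, 2023) find a nearly optimal one using $\widetilde O(\kappa_*^{3/2})$ matrix-vector products. They also show that Jacobi scaling has condition number at most $\kappa_*^2$, which gives a linear solver with $\widetilde O(\kappa_*)$ iterations. They obtain $\widetilde O(\sqrt{\kappa_*})$ only by assuming a conjectured semidefinite programming solver.

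Both lines leave open whether a first-order method can perform as if it knew the best scaling. We approach this question through overparameterization. Sareen et al. (2026) show that splitting neurons preconditions the Hessian by a diagonal matrix determined by the multiplicities and splitting coefficients. Equivalent representations can therefore have very different conditioning. We use splitting to build problems whose good representation is expensive to find.

**Mechanism 1: A Hidden Split.** Each variable of a slowly converging chain is split into many copies, half soft and half stiff. The best preconditioner moves the soft copies. The gradient initially pushes all copies equally.

**Mechanism 2: Slow Discovery.** Telling the copies apart takes about $\sqrt{\kappa_*}$ queries, and the next variable stays hidden until this is done. About $\sqrt{\kappa_*}\log(1/\epsilon)$ variables must be reached, so the two costs multiply.

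**Contributions.**

- We prove that every randomized method needs $\Omega(\kappa_*\log(1/\epsilon)/\log\kappa_*)$ queries on smooth strongly convex functions (Theorem 4.4).
- For deterministic methods that treat coordinates symmetrically, we prove $\Omega(\kappa_*\log(1/\epsilon))$ already on quadratics (Theorem 4.1).
- We give a nearly matching method using $O(\kappa_*\log(1/\epsilon))+\widetilde O(\kappa_*)$ queries (Theorem 5.1).
- We compute a nearly optimal diagonal scaling of a positive definite matrix with $\widetilde O(\sqrt{\kappa_*})$ products, unconditionally (Theorem 5.2).

All proofs are in Appendix A. Appendix B discusses the origins of the tools.

## 2 Preliminaries

**Curvature.** Let $q_1,q_2$ be quadratic forms. A differentiable function $f$ has *curvature between $q_1$ and $q_2$* if
$$q_1(v)\le\langle\nabla f(x+v)-\nabla f(x),v\rangle\le q_2(v)\qquad\text{for all }x,v.$$
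Equivalently, $f-q_1/2$ is convex and $f-q_2/2$ is concave. We identify a symmetric matrix with its quadratic form.

**Optimal Diagonal Conditioning.** Let $\kappa_*(f)$ be the least $\kappa$ such that $f$ has curvature between $D/\kappa$ and $D$ for some positive diagonal matrix $D$. For a quadratic with Hessian $A$, this is
$$\kappa_*(A)=\min_{P\succ0\text{ diagonal}}\operatorname{cond}(P^{1/2}AP^{1/2}).$$

**Oracle Model.** A query at any $x\in\mathbb R^d$ returns $f(x)$ and $\nabla f(x)$ exactly. The algorithm is given a bound $\kappa\ge\kappa_*(f)$ and numbers $\mu,L>0$ such that $f$ has curvature between $\mu I$ and $LI$. It is not given $D$. An *$\epsilon$-solution* is a point $x$ with
$$f(x)-\min f\le\epsilon\,(f(0)-\min f).$$
In lower bounds we count the output as a final query. Tildes hide powers of logarithms of $d$, $\kappa$, $L/\mu$, $1/\epsilon$ and the inverse failure probability.

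**Symmetric Methods.** A deterministic method is *symmetric* if applying a signed permutation to all past gradients, with the function values unchanged, applies the same signed permutation to its next query. With zero starting point and isotropic initialization, this covers momentum methods, conjugate gradients, BFGS, AdaGrad, Adam and coordinatewise hypergradient descent.

## 3 Splitting a Chain

### 3.1 Split Coordinates

Let $m$ be a large multiple of $512$, and let $n$ be a multiple of $m$. We replace a scalar by a vector $x\in\mathbb R^{2n}$, with normalized norm $\|x\|^2=\frac1n\sum_a x_a^2$.

A *splitting pattern* consists of signs $\sigma\in\{\pm1\}^{2n}$ and a partition of the coordinates into groups. The *stiff* groups $C_1,\dots,C_m$ have size $n/m$, and the *soft* group $C_{m+1}$ has size $n$. Write $x^{\rm st}$ and $x^{\rm so}$ for the stiff and soft parts of $x$.

The duplication matrix $B$ is defined by $(Bh)_a=\sigma_ah_k$ for $a\in C_k$. As in Sareen et al. (2026), its Gram matrix is diagonal and records the multiplicities:
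$$B^*B=\operatorname{diag}(w),\qquad w_1=\dots=w_m=1/m,\quad w_{m+1}=1.$$
Let $u_k=u_k(x)$ be the mean of $\sigma_ax_a$ over $C_k$. For every $h\in\mathbb R^{m+1}$,
$$\|x-Bh\|^2=\|x-Bu\|^2+\sum_{k=1}^{m+1}w_k(h_k-u_k)^2.\tag{1}$$
The copies interact with the rest of the chain through
$$\operatorname{in}(x)=\frac1n\sum_a\sigma_ax_a=\sum_kw_ku_k,\qquad \operatorname{out}(x)=u_{m+1}-u_m.$$
The first functional does not depend on the partition. The second vanishes when all group means agree. For $z=(y,x,y')\in\mathbb R\times\mathbb R^{2n}\times\mathbb R$, put
$$\|z\|^2=y^2+\|x\|^2+y'^2,\qquad N(z)^2=y^2+\|x^{\rm so}\|^2+m^2\|x^{\rm st}\|^2+y'^2.$$
The diagonal form $N^2$ is the hidden preconditioner.

> **Example: Two Ways to Carry the Same Value.** Setting $\sigma_ax_a=1$ on the soft copies and $0$ elsewhere gives $\operatorname{in}(x)=\operatorname{out}(x)=1$ and $N(0,x,0)^2=1$. The even split $\sigma_ax_a=1/2$ also gives $\operatorname{in}(x)=1$. However, it has $\operatorname{out}(x)=0$ and $N(0,x,0)^2=(1+m^2)/4$.

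### 3.2 Chains of Blocks

A differentiable function $E(y,x,y')\ge0$ is an *admissible block* if it satisfies three conditions.

- **(B1)** Its curvature is between $N^2/(4m^2)$ and $12N^2$.
- **(B2)** $E(\lambda z)=\lambda^2E(z)$ for all real $\lambda$, and $E(1,0,0)\le1$.
- **(B3)** The function $e(y,y')=\min_xE(y,x,y')$ satisfies
$$\frac{(y-y')^2}{64}\le e(y,y')\le\frac{(y-y')^2}{2}+\frac{2y^2+y'^2}{m^2}.$$

Let $E_1,\dots,E_T$ be versions of one admissible block, each with its own splitting pattern. They differ by signed permutations of $x$, so they share the same $e$. Define
$$f(x_1,\dots,x_T)=\min_{y_1,\dots,y_{T-1}}\sum_{j=1}^TE_j(y_{j-1},x_j,y_j),\qquad y_0=1,\quad y_T=0.\tag{2}$$
The minimizer $y(x)$ is unique by strong convexity. The algorithm controls only $x$.

**Proposition 3.1 (Chain Bound).** *There are absolute constants $c_0,m_0>0$ with the following property. Let $m\ge m_0$, $0<\epsilon\le m^{-2}$, $J=\lfloor c_0m\log(1/\epsilon)\rfloor$ and $T=J+m$. Then $\kappa_*(f)\le48m^2$, and one can take $L/\mu=48m^4$ with $\mu,L$ independent of the patterns. If $y_j(x)=0$ for some $j\le J$, then $x$ is not an $\epsilon$-solution.*

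It remains to design blocks that take about $m$ queries to cross.

## 4 Hiding the Preconditioner

### 4.1 Symmetric Methods

We join the stiff groups in a second chain, anchored at $u_0=0$:
$$Q(z)=\tfrac12\|x-Bu\|^2+\frac m2\sum_{k=1}^m(u_k-u_{k-1})^2+\tfrac12(\operatorname{in}(x)-y)^2+\tfrac12(\operatorname{out}(x)-y')^2+\frac{\|z\|^2}{2m^2}.\tag{3}$$
At an even split, only the first stiff group feels the anchor. Moving that group exposes the second, and so on.

**Theorem 4.1 (Symmetric Methods on Quadratics).** *There are absolute constants $c,\kappa_0>0$ such that, for all $\kappa\ge\kappa_0$ and $0<\epsilon\le1/\kappa$, there is a quadratic $f$ in dimension $O(\kappa\log(1/\epsilon))$ with $\kappa_*(f)\le\kappa$ on which every symmetric method needs at least $c\kappa\log(1/\epsilon)$ queries to find an $\epsilon$-solution.*

### 4.2 Arbitrary Randomized Methods

A random query creates small differences between the group means, which an algorithm can amplify. We need a block that ignores such differences exactly and is still strongly convex.

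For $h\in\mathbb R^{m+1}$, $h_0=0$ and $\rho\ge0$, let
$$\begin{aligned}U(h;u,\rho)={}&\frac12\sum_{k=1}^{m+1}w_k(h_k-u_k)^2+\frac m2\sum_{k=1}^m\bigl(|h_k-u_k|-k\rho\bigr)_+^2\\&+\frac m2\sum_{k=1}^m(h_k-h_{k-1})^2+3m\rho\sum_{k=1}^{m+1}|h_k-h_{k-1}|.\end{aligned}\tag{4}$$
The last sum acts as friction: small forces leave neighbouring entries of $h$ equal. The second sum absorbs large forces within a few groups. Define
$$\Lambda(x,\rho)=\tfrac12\|x-Bu\|^2+\min_hU(h;u,\rho),$$
$$\mathcal E(z,\rho)=\Lambda(x,\rho)+\tfrac12\bigl(|\operatorname{in}(x)-y|-\rho\bigr)_+^2+\tfrac12\bigl(|\operatorname{out}(x)-y'|-\rho\bigr)_+^2+\frac{\|z\|^2}{2m^2}.$$
To handle queries of every size, we scale the threshold with the query:
$$E(z)=\mathcal E(z,\eta\|z\|).\tag{5}$$

**Lemma 4.2 (Admissibility).** *There is an $\eta=m^{-O(1)}$, independent of $n$, for which $E$ is admissible.*

**Lemma 4.3 (Locality).** *There is a positive integer $b=O(\log m)$ with the following property. Let $z=(y,x,y')\ne0$ and $\rho=\eta\|z\|$.*

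*(a) If $y=y'=0$ and $|u_i|<\rho/2$ for all $i$, then $E$ coincides near $z$ with $\frac12\|x\|^2+\|z\|^2/(2m^2)$.*

*(b) Let $0\le k\le m-b$, and let $t$ be the mean of $\sigma_ax_a$ outside $C_1\cup\dots\cup C_k$. If $y'=0$ and $|u_i-t|<\rho/2$ for all $i>k$, then $E$ coincides near $z$ with a function that is even in $y'$ and is determined by $\sigma,C_1,\dots,C_{k+b}$.*

**Theorem 4.4 (No Acceleration).** *There are absolute constants $c,C,\kappa_0>0$ with the following property. For all $\kappa\ge\kappa_0$ and $0<\epsilon\le1/\kappa$, there is a distribution on functions $f:\mathbb R^d\to\mathbb R$ with*
$$d\le(\kappa\log(1/\epsilon))^C,\qquad\kappa_*(f)\le\kappa,\qquad L/\mu\le\kappa^2,$$
*on which every randomized algorithm making at most*
$$c\,\frac{\kappa\log(1/\epsilon)}{\log\kappa}$$
*queries finds an $\epsilon$-solution with probability at most $1/100$.*

Given the preconditioner, Nesterov's method solves these instances in $O(\sqrt\kappa\log(1/\epsilon))$ queries. The preconditioner has only two distinct entries.

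## 5 Finding a Preconditioner

### 5.1 General Convex Functions

We start with an overestimate $P$ of the curvature. We halve $P_{ii}$ whenever a Gaussian average of the Hessian diagonal is small relative to it. The averaged Hessian changes between rounds, but its diagonal always lies between $D/\kappa$ and $D$.

**Theorem 5.1 (Matching Upper Bound).** *Let $r=1+\lceil\log_2(L/\mu)\rceil$ and $\epsilon,\delta\in(0,1/2)$. A randomized algorithm finds an $\epsilon$-solution with probability at least $1-\delta$ using*
$$O\bigl(\kappa\log(1/\epsilon)+\kappa\,r\log(dr/\delta)\bigr)$$
*queries.*

### 5.2 Quadratics

For a quadratic, $Av=\nabla f(v)-\nabla f(0)$, so we can apply high powers of the Hessian. For $s\in\mathbb R^d$ and a positive integer $p$, set
$$M(s)=e^{\operatorname{diag}(s)/2}Ae^{\operatorname{diag}(s)/2},\qquad\Phi(s)=\frac1p\log\operatorname{Tr}M(s)^p+\frac1p\log\operatorname{Tr}M(s)^{-p}.\tag{6}$$
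This approximation to $\log\operatorname{cond}M(s)$ is convex and smooth in $\ell_\infty$. Modulo constant vectors, the relevant sublevel set has $\ell_\infty$ diameter $O(\log\kappa)$. Sign gradient descent therefore needs only polylogarithmically many steps.

**Theorem 5.2 (Nearly Optimal Scaling).** *Suppose $\mu I\preceq A\preceq LI$ and $\kappa_*(A)\le\kappa$. Let $\alpha\in(0,1]$ and $\delta\in(0,1/2)$. A randomized algorithm uses*
$$\sqrt\kappa\cdot\operatorname{poly}\!\left(\frac1\alpha,\ \log\frac{d\kappa L}{\mu\delta}\right)$$
*products with $A$, and $O(d)$ further operations per product. With probability at least $1-\delta$, it returns $s$ with $\operatorname{cond}M(s)\le e^\alpha\kappa_*(A)$.*

Conjugate gradients then finds an $\epsilon$-solution in $O(\sqrt{\kappa_*}\log(1/\epsilon))$ more products. The square root is necessary up to logarithmic factors, even when the identity is a valid preconditioner (Braverman et al., 2020).

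## 6 Discussion

### 6.1 Implications for Optimization

For general convex functions, learning the scaling can cost the entire benefit of acceleration. On the instances of Theorem 4.4, Nesterov's method with no preconditioning is already optimal up to a factor $O(\log\kappa)$.

For quadratics, the benefit can be recovered by probing directions that the gradients do not suggest. Theorems 4.1 and 5.2 give a polynomial separation between random probing and all symmetric methods.

The bound $\kappa$ need not be known. Trying $\kappa=2,4,8,\dots$ with the corresponding budgets, and keeping the best function value, reaches an $\epsilon$-solution within the stated order of queries for $\kappa=\kappa_*$.

### 6.2 Limitations and Future Work

The bounds match only up to logarithms, and we have not optimized constants. The lower bounds require dimension polynomial in $\kappa\log(1/\epsilon)$. They do not exclude an accelerated rate after an initial phase of length polynomial in $d$. We do not determine the complexity of non-symmetric deterministic methods, or of row scaling for rectangular matrices.

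## 7 Conclusion

With an unknown diagonal preconditioner, the first-order complexity is $\widetilde\Theta(\kappa_*)$ for smooth strongly convex functions and $\widetilde\Theta(\sqrt{\kappa_*})$ for quadratics. Splitting creates a well-conditioned representation, and a nonlinear gradient can keep it hidden.

## A Proof Details

We repeatedly use two consequences of Cauchy–Schwarz, the second for $h_0=0$:
$$\frac1m\sum_{k=1}^mu_k^2\le\|x^{\rm st}\|^2,\qquad\max_{k\le m}h_k^2\le m\sum_{k=1}^m(h_k-h_{k-1})^2.\tag{7}$$
Cauchy–Schwarz also gives $(\operatorname{in}(x)-y)^2\le3N(z)^2$ and $(\operatorname{out}(x)-y')^2\le3N(z)^2$.

### A.1 Proof of Proposition 3.1 (Chain Bound)

**Curvature.** Let $q(x)=\sum_jN(0,x_j,0)^2$. By (B1), $f-q/(8m^2)$ is a partial minimum of a jointly convex function, so it is convex. Likewise, $f-6q$ is a minimum of concave functions, so it is concave.

The convex function $f$ is touched from above at $x$ by the differentiable function obtained by fixing $y=y(x)$. Hence $f$ is differentiable, with
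$$\nabla_{x_j}f(x)=\nabla_xE_j\bigl(y_{j-1}(x),x_j,y_j(x)\bigr).\tag{8}$$
Its curvature is between $q/(4m^2)$ and $12q$. This proves both conditioning claims.

**Suboptimality.** Define
$$W_i=\min\Bigl\{\sum_{j=1}^ie(y_{j-1},y_j):y_0=1,\ y_i=0\Bigr\}.$$
The sequence $W_i$ is nonincreasing because $e(0,0)=0$, and $\min f=W_T$. If $y_j(x)=0$ for some $j\le J$, then $f(x)\ge W_j\ge W_J$. Also $f(0)-\min f\le1$ by (B2). It therefore suffices to prove $W_J-W_{J+m}>\epsilon$.

By (B3) and Cauchy–Schwarz, $W_i\ge1/(64i)$. The choice $y_j=1-j/i$ gives $W_i\le4/i$ for $i\le m$. With $i_0=m/512$, it follows that
$$W_i-W_{i+m}\ge\frac4m\quad(1\le i\le i_0),\qquad W_i\le\frac{2048}m\quad(i\ge i_0).$$

By homogeneity, $W_{i+1}=\min_v\{e(1,v)+v^2W_i\}$. Let $v_i$ attain this minimum for $i\ge i_0$. Comparison with $v=1$ gives
$$\frac{(1-v_i)^2}{64}\le e(1,1)+(1-v_i^2)W_i\le\frac3{m^2}+\frac{4096}m|1-v_i|.$$
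Thus $|1-v_i|\le C_1/m$ for an absolute constant $C_1$, and $v_i^2\ge\exp(-4C_1/m)$ for large $m$. Using $v_i$ as a candidate in the recursion for $W_{i+m+1}$ gives
$$W_{i+1}-W_{i+m+1}\ge v_i^2(W_i-W_{i+m}).$$
Taking $c_0=1/(8C_1)$, we conclude that
$$W_J-W_{J+m}\ge\frac4m\exp(-4C_1J/m)\ge\frac{4\sqrt\epsilon}m\ge4\epsilon.\qquad\square$$

### A.2 Proof of Theorem 4.1 (Symmetric Methods)

Let $m$ be the largest multiple of $512$ with $48m^2\le\kappa$. Take $n=m$, all signs positive, and the blocks (3). Choose $J,T$ as in Proposition 3.1. Each stiff group is a single coordinate, and the dimension is $2mT=O(\kappa\log(1/\epsilon))$.

**Admissibility.** The first two terms of $2Q$ sum to at least $\|x^{\rm st}\|^2$, by (7). They sum to at most $\|x\|^2+4m^2\|x^{\rm st}\|^2\le5N^2$. Thus $N^2/m^2\le2Q\le12N^2$, proving (B1). Condition (B2) is immediate.

For the upper bound in (B3), put $y$ on the soft copies and zero on the stiff ones. For the lower bound, use
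$$\operatorname{in}(x)-\operatorname{out}(x)=u_m+\frac1m\sum_{k=1}^mu_k.\tag{9}$$
Each of $|\operatorname{in}(x)-y|$, $|\operatorname{out}(x)-y'|$ and $|u_1|,\dots,|u_m|$ is at most $\sqrt{2Q}$. Hence $|y-y'|\le4\sqrt{2Q}\le8\sqrt Q$.

**Progress.** For $0\le k\le m$, let $V_{j,k}$ consist of the points with $x_i=0$ for all $i>j$ and with $x_j$ constant outside $C_1\cup\dots\cup C_k$. In lexicographic order, these subspaces are nested. Each is the fixed space of a group of signed permutations.

Suppose $x\in V_{j,k}$ with $k<m$ and $j\le J$. Then $\operatorname{out}(x_j)=0$, so $y_i(x)=0$ for all $i\ge j$. In block $j$, the vector $x_j-Bu$ vanishes outside the first $k$ groups. The gradient of the inner chain is supported on the first $k+1$ groups, and the gradient of $\operatorname{in}$ is constant. By (8), $\nabla f(x)\in V_{j,k+1}$.

If $x\in V_{j,m}$, then $y_i(x)=0$ for $i>j$, and the gradient in block $j+1$ is constant. Thus $\nabla f(x)\in V_{j+1,0}$.

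A symmetric method's next query is fixed by every signed permutation that fixes its past gradients. By induction, its $\tau$-th query lies in the $\tau$-th subspace. The first $Jm$ queries therefore lie in $V_{J,m-1}$, where $y_J(x)=0$. Proposition 3.1 completes the proof. $\square$

### A.3 Proof of Lemma 4.2 (Admissibility)

**Fixed threshold.** By (7), the quadratic form
$$\tfrac12\|x-Bh\|^2+\frac m2\sum_{k=1}^m(h_k-h_{k-1})^2-\tfrac14\|x^{\rm st}\|^2$$
is nonnegative, and hence jointly convex in $(x,h)$. The other terms defining $\Lambda$ are nonnegative and jointly convex. By (1), $\Lambda(x,\rho)-\frac14\|x^{\rm st}\|^2$ is therefore nonnegative and convex in $x$.

For fixed $h$, the expression minimized in $\Lambda$ has curvature at most $\|x\|^2+m\sum_{k\le m}u_k^2\le2N^2$. Taking the minimum preserves this upper bound. Consequently, for each fixed $\rho$, the curvature of $\mathcal E(\cdot,\rho)$ is between $N^2/(2m^2)$ and $9N^2$.

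**Dependence on the threshold.** The function $U$ is $1/m$-strongly convex in $h$ for the Euclidean norm. Its gradient with respect to $\theta=(u,\rho)$ is $A_0$-Lipschitz in $(h,\theta)$, where $A_0=m^{O(1)}$. Indeed, that gradient consists of linear terms, soft thresholds, positive parts and absolute values, all with coefficients polynomial in $m$.

It follows that $U(\cdot;\theta)-U(\cdot;\theta')$ is $A_0|\theta-\theta'|$-Lipschitz. By strong convexity, the two minimizers differ by at most $mA_0|\theta-\theta'|$. Danskin's theorem shows that the gradient of $\min_hU$ is $\nabla_\theta U$ evaluated at the minimizer, so this gradient is $m^{O(1)}$-Lipschitz.

The map $x\mapsto u$ has norm at most $\sqrt m$. Thus $\nabla\mathcal E$ is $A_1$-Lipschitz in $(z,\rho)$ for some $A_1=m^{O(1)}$ independent of $n$. It vanishes at $(0,0)$. Choose
$$\eta=\min\Bigl\{\frac1{28A_1m^2},\ \frac1{6m^3}\Bigr\}.$$

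**Condition (B1).** Put $\phi(z)=\partial_\rho\mathcal E(z,\eta\|z\|)$. This function is $2A_1$-Lipschitz and vanishes at zero. We have $\nabla E(0)=0$ and, for $z\neq0$,
$$\nabla E(z)=\nabla_z\mathcal E(z,\eta\|z\|)+\eta\,\phi(z)\frac z{\|z\|}.$$
The unit vectors along $z$ and $\tilde z$ differ by at most $2\|z-\tilde z\|/\|\tilde z\|$. Hence $\phi(z)z/\|z\|$ is $6A_1$-Lipschitz. With $\rho=\eta\|z\|$, we obtain
$$\bigl\|\nabla E(z)-\nabla E(\tilde z)-\nabla_z\mathcal E(z,\rho)+\nabla_z\mathcal E(\tilde z,\rho)\bigr\|\le7A_1\eta\|z-\tilde z\|\le\frac{\|z-\tilde z\|}{4m^2}.$$
Since $\|\cdot\|\le N$, the bounds for fixed $\rho$ imply (B1).

**Condition (B2).** The function $\mathcal E$ is even in $z$ and positively homogeneous of degree two in $(z,\rho)$. Also $\Lambda(0,\rho)=0$, so $E(1,0,0)\le\frac12+\frac1{2m^2}\le1$.

**Condition (B3).** Taking $h=(0,\dots,0,y)$ and $x=Bh$ gives $\|z\|^2=2y^2+y'^2$ and
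$$E(z)\le3m\eta\|z\|^2+\tfrac12(y-y')^2+\frac{\|z\|^2}{2m^2}.$$
This proves the upper bound.

For the lower bound, let $z$ be arbitrary and $\rho=\eta\|z\|\le\eta m\sqrt{2E}$. Both $|\operatorname{in}(x)-y|$ and $|\operatorname{out}(x)-y'|$ are at most $\rho+\sqrt{2E}$. At the minimizing $h$,
$$\Bigl|\frac1m\sum_{k\le m}u_k\Bigr|\le\|x^{\rm st}\|\le2\sqrt E,\qquad|u_m|\le|h_m|+|h_m-u_m|\le2\sqrt{2E}+m\rho.$$
By (9), $|y-y'|\le(4\sqrt2+2)\sqrt E+(m+2)\rho\le8\sqrt E$. $\square$

### A.4 Proof of Lemma 4.3 (Locality)

Let $h$ minimize (4), and write $S_a(v)=\operatorname{sign}(v)(|v|-a)_+$. Define
$$F_j=\sum_{i=j}^{m+1}w_i(h_i-u_i)+m\sum_{i=j}^mS_{i\rho}(h_i-u_i).$$
In the coordinates $h_j-h_{j-1}$, the necessary and sufficient conditions for optimality are
$$m(h_{j-1}-h_j)=S_{3m\rho}(F_j)\quad(j\le m),\qquad F_{m+1}\in3m\rho\,\partial|\cdot|(h_m-h_{m+1}).\tag{10}$$
In particular, $|F_j|<3m\rho$ forces $h_j=h_{j-1}$.

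**Part (a).** At $h=0$ we have $|F_j|<\rho$, so (10) holds. Thus $\Lambda=\frac12\|x\|^2$. Moreover, $|\operatorname{in}(x)|<\rho$ and $|\operatorname{out}(x)|<\rho$, so both linking terms vanish. These strict inequalities persist near $z$.

**Part (b): confinement.** Put $R=\sqrt m/\eta$, so that $\max_i|u_i|\le R\rho$. Clipping $h$ to $[-R\rho,R\rho]$ increases no term of (4). By uniqueness, $\max_i|h_i|\le R\rho$.

For $j\ge k$, we may similarly clip all entries after $h_j$ to the smallest interval containing $h_j$ and $[t-\rho/2,t+\rho/2]$. Uniqueness gives
$$h_i\in\operatorname{conv}\bigl(\{h_j\}\cup[t-\rho/2,t+\rho/2]\bigr)\qquad(i\ge j\ge k).\tag{11}$$

**Decay.** Let $a_j=h_j-t-(j+4)\rho$. Suppose $a_j>0$ for some $k<j\le m$. By (11), $h_i-u_i\ge-\rho$ for all $i>j$. The corresponding soft thresholds are nonnegative, and $\sum_iw_i=2$. Therefore
$$F_j\ge m\bigl(h_j-t-(j+\tfrac12)\rho\bigr)-2\rho.$$
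By (10) and $m\ge4$, we have $h_{j-1}-h_j\ge F_j/m-3\rho\ge a_j$. Equivalently,
$$a_{j-1}+\rho\ge2(a_j+\rho).$$

Set $b_0=\lceil\log_2(2R)\rceil$ and $b=b_0+5=O(\log m)$. If $a_{k+b_0}>0$, iteration gives $a_k+\rho>2R\rho$. This is impossible, since $|h_k|\le R\rho$ and $|t|\le(R+\frac12)\rho$. Applying the same argument with all signs reversed yields
$$|h_{k+b_0}-t|\le(k+b_0+4)\rho.$$

**Rigidity.** Put $\ell=k+b\le m$. By (11), $|h_i-u_i|\le\ell\rho$ for every $i\ge\ell$. The terms with index above $\ell$ in the second sum of (4) therefore vanish, together with their derivatives. For $j>\ell$, we also get $|F_j|\le2\ell\rho<3m\rho$. Hence
$$h_\ell=h_{\ell+1}=\dots=h_{m+1}.$$

By convexity, the minimum is unchanged if we delete those vanishing terms and impose these equalities. Under the equalities, $Bh$ is determined by $h$, $\sigma$ and $C_1,\dots,C_\ell$. By (1), the resulting formula for $\Lambda$ uses no other part of the pattern.

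Finally, $|\operatorname{out}(x)-y'|<\rho$, so the outgoing term vanishes. The incoming term depends on the pattern only through $\sigma$. The strict inequalities $|u_i-t|<\rho/2$ and $|\operatorname{out}(x)-y'|<\rho$ persist near $z$, so the same formula holds in a neighbourhood. It depends on $y'$ only through $\|z\|$. $\square$

### A.5 Proof of Theorem 4.4 (No Acceleration)

Choose $m,J,T$ as in Appendix A.2, and use the blocks (5). Draw all signs and all partitions independently and uniformly, with the prescribed group sizes. We may fix the algorithm's random seed.

**A disclosure schedule.** Put $q=\lfloor m/b\rfloor$. Write each query index as $\tau=(j-1)q+r+1$ with $0\le r<q$, and set $k=rb$. Let $\mathcal I_\tau$ consist of the full patterns of the blocks before $j$, the signs of block $j$, and the first $k$ groups of block $j$. This information increases with $\tau$. In particular, $\mathcal I_{\tau+1}$ includes the first $k+b$ groups of block $j$.

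For $\tau\le Jq$, call $x$ *balanced at time $\tau$* if both of the following hold.

1. Either $x_j=0$, or $|u_i(x_j)-t|<\eta\|x_j\|/2$ for all $i>k$, with $t$ as in Lemma 4.3(b).
2. For every $j'>j$, either $x_{j'}=0$, or $|u_i(x_{j'})|<\eta\|x_{j'}\|/2$ for all $i$.

**Answers at balanced points.** Suppose $x$ is balanced. We apply Lemma 4.3, using $E(0)=0$ and $\nabla E(0)=0$ when a block's argument is zero.

For every $y$, the convex function $y'\mapsto E_j(y,x_j,y')$ has zero derivative at zero, so it is minimized there. For $j'>j$, the function $E_{j'}(\cdot,x_{j'},\cdot)$ is likewise minimized at $(0,0)$. Thus $y_i(x)=0$ for all $i\ge j$. By Proposition 3.1, $x$ is not an $\epsilon$-solution.

The remaining minimization over $y_1,\dots,y_{j-1}$ is determined by $x$ and $\mathcal I_{\tau+1}$, again by Lemma 4.3. The same is true of the value $f(x)$ and the gradient (8). Any two instances that agree on $\mathcal I_{\tau+1}$, and for which $x$ is balanced, therefore give the same answer at $x$.

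Define a surrogate oracle that returns this common answer at time $\tau$, or zero if no such instance exists. Against the surrogate, the $\tau$-th query is a function of $\mathcal I_\tau$.

**Queries are balanced with high probability.** Condition on $\mathcal I_\tau$, which fixes that query. Each undisclosed group of block $j$ is a uniform sample of at least $n/m$ coordinates from a population of at least $n$. Its signed mean has expectation $t$ and variance at most $m\|x_j\|^2/n$.

In later blocks, the signs are still independent and uniform, so $\mathbb E\,u_i(x_{j'})^2\le m^2\|x_{j'}\|^2/n$. By Chebyshev's inequality and a union bound, the probability that any of the first $Jq$ queries is unbalanced is at most
$$Jq\cdot T(m+1)\cdot\frac{4m^2}{\eta^2n}.$$
Choose the least multiple $n$ of $m$ that makes this at most $1/100$. The dimension $2nT$ is then polynomial in $\kappa\log(1/\epsilon)$.

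If every surrogate query is balanced, the real and surrogate runs coincide, and no query is an $\epsilon$-solution. Finally, $Jq=\Omega(\kappa\log(1/\epsilon)/\log\kappa)$. $\square$

### A.6 Proof of Theorem 5.1 (Matching Upper Bound)

Fix a diagonal $D$ witnessing $\kappa_*(f)\le\kappa$. The gradient is Lipschitz, so the Hessian exists almost everywhere and satisfies $D/\kappa\preceq\nabla^2f\preceq D$. In particular, $D_{ii}\ge\mu$ and $D_{ii}/\kappa\le L$. Starting from $P=LI$, we maintain the invariant $P\succeq D/\kappa$.

**An estimator.** Let $G(\xi)=P^{-1/2}\nabla f(P^{-1/2}\xi)$. Its Jacobian $H(\xi)$ satisfies $0\preceq H\preceq\kappa I$ almost everywhere. For independent standard Gaussian vectors $\xi,\xi'$, define
$$Y_i=G_i(\xi)-G_i(\xi'),\qquad X_i=\xi_iY_i.$$
Two queries give one sample of every $X_i$. Gaussian integration by parts yields
$$\gamma_i:=\mathbb EX_i=\mathbb EH_{ii}\in\Bigl[\frac{D_{ii}}{\kappa P_{ii}},\ \frac{D_{ii}}{P_{ii}}\Bigr].$$
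Also $\mathbb E|\nabla G_i|^2=\mathbb E(H^2)_{ii}\le\kappa\gamma_i$. The Gaussian Poincaré inequality, $\operatorname{Var}G_i\le\mathbb E|\nabla G_i|^2$, gives $\mathbb EY_i^2\le2\kappa\gamma_i$. Integrating by parts again,
$$\mathbb EX_i^2=\mathbb EY_i^2+2\,\mathbb E[X_iH_{ii}]\le\mathbb EY_i^2+\tfrac12\mathbb EX_i^2+2\,\mathbb EH_{ii}^2.$$
Hence $\mathbb EX_i^2\le8\kappa\gamma_i$.

**The update.** Average $\lceil1024\kappa\rceil$ samples. By Chebyshev's inequality, the average is at least $3/8$ with probability at least $3/4$ when $\gamma_i\ge1/2$. It is below $3/8$ with probability at least $3/4$ when $\gamma_i\le1/4$.

Take the median of $O(\log(dr/\delta))$ such averages, and halve $P_{ii}$ if it is below $3/8$. Repeat for $r$ rounds. With probability at least $1-\delta$, no test errs in either of the two cases above.

On that event, halving implies $\gamma_i<1/2$, and so $P_{ii}/2>D_{ii}/\kappa$. This preserves the invariant. Conversely, $P_{ii}\ge4D_{ii}$ implies $\gamma_i\le1/4$ and forces a halving. Since $2^{-r}L\le\mu\le D_{ii}$, we finish with
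$$D/\kappa\preceq P\preceq4D.$$

**Optimization.** The curvature of $f$ is now between $P/(4\kappa)$ and $\kappa P$, a ratio of $4\kappa^2$. For a known curvature ratio $\bar\kappa$, Nesterov's method has relative error at most $2(1-\bar\kappa^{-1/2})^t$ after $t$ steps (Nesterov, 2004, Section 2.2). Running it in the metric $P$ therefore takes at most $\lceil2\kappa\log(2/\epsilon)\rceil$ more queries. $\square$

### A.7 Proof of Theorem 5.2 (Nearly Optimal Scaling)

Assume $d\ge2$, and let $p$ be the least even integer with $p\ge4\log(d)/\alpha$. Then
$$\log\operatorname{cond}M(s)\le\Phi(s)\le\log\operatorname{cond}M(s)+\alpha/2.\tag{12}$$

**Convexity and smoothness.** Fix $M=M(s)$ and $V=\operatorname{diag}(v)$, and let $Z(t)=\operatorname{Tr}(Me^{tV})^p=\operatorname{Tr}M(s+tv)^p$. In an orthonormal eigenbasis of $M$, with eigenvalues $\lambda_a$,
$$Z'(0)=p\sum_aV_{aa}\lambda_a^p,\qquad Z''(0)=p\sum_{a,b}V_{ab}^2\sum_{k=1}^p\lambda_a^k\lambda_b^{p-k}.$$
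Keeping only the terms $a=b$ and applying Cauchy–Schwarz gives $Z''(0)Z(0)\ge Z'(0)^2$. Symmetrizing in $a,b$ and using $\lambda_a^k\lambda_b^{p-k}+\lambda_a^{p-k}\lambda_b^k\le\lambda_a^p+\lambda_b^p$ gives
$$Z''(0)\le p^2\operatorname{Tr}(V^2M^p)\le p^2\|v\|_\infty^2Z(0).$$
The same calculation applies to $M^{-1}$. Thus
$$0\le v^\top\nabla^2\Phi(s)v\le2p\|v\|_\infty^2,\qquad\partial_i\Phi(s)=\frac{(M^p)_{ii}}{\operatorname{Tr}M^p}-\frac{(M^{-p})_{ii}}{\operatorname{Tr}M^{-p}}.\tag{13}$$

**Descent from a warm start.** Suppose initially that $\operatorname{cond}M(s)\le2e\kappa$. As long as $\Phi$ does not increase, (12) gives $\operatorname{cond}M(s)\le9\kappa$.

Let $s_*$ be an optimal scaling, and put $R=\log(9\kappa^2)$. The ratio of two diagonal entries of a positive definite matrix is at most its condition number. Hence the entries of $s-s_*$ lie in an interval of length $R$. The entries of $g=\nabla\Phi(s)$ sum to zero, so convexity gives
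$$\Phi(s)-\Phi(s_*)\le\tfrac R2\|g\|_1.$$

Set $\nu=\alpha/(4R)$ and compute $\hat g$ with $\|\hat g-g\|_1\le\nu$. If $\|\hat g\|_1\le3\nu$, stop. In that case $\Phi(s)-\Phi(s_*)\le\alpha/2$, and (12) yields $\operatorname{cond}M(s)\le e^\alpha\kappa_*(A)$.

Otherwise, replace $s$ by $s-(\nu/p)\operatorname{sign}(\hat g)$. Since $\langle g,\operatorname{sign}(\hat g)\rangle\ge2\nu$, (13) shows that $\Phi$ decreases by at least $\nu^2/p$. As $0\le\Phi\le R$, there are at most $pR/\nu^2$ such steps.

**Estimating the gradient.** For a standard Gaussian vector $\xi$, the coordinate $(M^{\pm p/2}\xi)_i$ is Gaussian with variance $(M^{\pm p})_{ii}$. By the chi-square tail bound, $O(\nu^{-2}\log(d/\delta'))$ samples estimate all these variances to relative error $\nu/20$, with probability at least $1-\delta'$. We may include in this event that the sample mean of $|\xi|^2$ is at most $2d$.

Positive powers are applied directly. Negative powers use $p/2$ successive conjugate gradient solves. Because $\operatorname{cond}M\le9\kappa$, each solve reaches relative Euclidean error $\zeta$ in $O(\sqrt\kappa\log(9\kappa/\zeta))$ products. For $p\zeta\le1$, the accumulated error is at most $p\zeta\lambda_{\min}^{-p/2}|\xi|$. Each standard deviation being estimated is at least $\lambda_{\max}^{-p/2}$. Thus
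$$\zeta=\frac{\nu}{200\,p\sqrt d\,(9\kappa)^{p/2}}$$
keeps every variance estimate within relative error $\nu/10$. Normalizing the two vectors of estimates as in (13) gives $\|\hat g-g\|_1\le\nu$. Since $\log(1/\zeta)$ is polynomial in $1/\alpha$ and the stated logarithms, descent from a warm start has the claimed cost.

**Obtaining warm starts.** Apply this procedure successively to
$$A_i=A+2^{-i}LI,\qquad i=0,\dots,\lceil\log_2(L/\mu)\rceil,$$
and finally to $A$. If $D/\kappa\preceq A\preceq D$ and $\lambda\ge0$, then
$$(D+\lambda I)/\kappa\preceq A+\lambda I\preceq D+\lambda I.$$
Every matrix in the sequence therefore has $\kappa_*\le\kappa$.

The first matrix has condition number at most $2$, so $s=0$ is a warm start. Each subsequent matrix lies between its predecessor and half its predecessor. The output of one stage thus has condition number at most $2e^\alpha\kappa\le2e\kappa$ in the next.

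Take $\delta'$ to be $\delta$ divided by the bound on the total number of gradient estimates, and halt if the resulting budget is exceeded. A union bound completes the proof. $\square$

## B Related Work

**Splitting and conditioning.** Duplication matrices, their diagonal Gram matrices, and the comparison of even and uneven splits are taken from Sareen et al. (2026). That work studies the geometry of equivalent minima of neural networks. It does not consider oracle complexity or the cost of finding an optimal scaling.

**Oracle lower bounds.** The outer chain follows Nesterov (2004). Delaying progress along a chain to multiply two costs appears in Scaman et al. (2017) and Carmon et al. (2021). Woodworth and Srebro (2016) use flat regions to conceal information from randomized algorithms. In our setting, adding the usual strongly convex term in the hidden metric would reveal that metric. The block (4) supplies the required curvature while keeping the undisclosed copies indistinguishable.

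**Adaptive step sizes.** Kunstner et al. (2023) and Gao et al. (2025) give the closest guarantees we know for general convex functions. Theorem 5.1 combines randomized diagonal estimation (Bekas et al., 2007) with the squared condition number bound for Jacobi scaling of Jambulapati et al. (2020). The variance estimate in Appendix A.6 extends this approach to a varying Hessian.

**Optimal matrix scaling.** Convexity in logarithmic scaling variables goes back to Sezginer and Overton (1990) and Braatz and Morari (1994). Steepest descent in $\ell_\infty$ on a smoothed maximum is used by Kelner et al. (2014). Regularization paths and randomized sketches are used for preconditioner computation by Jambulapati et al. (2020, 2023). Theorem 5.2 combines these tools with the estimate (13), and so avoids their conjectured semidefinite solver for this problem.
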